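# A Strict Hierarchy of Margin Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear classification with margin $\gamma$ in a Banach space is either unlearnable or has sample complexity polynomial in $1/\gamma$. Ashlagi, Livni, Moran and Waknine used this fact to show that some learnable classes have no learnable linear embedding, and noted that the exponents $p\ge2$ give a taxonomy of learnable spaces. Their embeddings preserve all margins at once. We ask whether the taxonomy survives when one margin is fixed and the embedding may shrink it by any constant factor. For the spaces $\ell_q$ it does not: they reduce to Hilbert space.

We show that, in general, every level survives. For each $p>2$ we construct a partial concept class of VC dimension $1$ that has margin $1$ in a Banach space with fat-shattering dimension $O(\gamma^{-p})$. Every Banach space in which this class has *any* positive margin, under *any* feature map, has fat-shattering dimension at least $\gamma^{-p}-1$ at every scale. In particular, no learnable Banach space is universal, even for problems that are already linear and learnable.

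## 1 Introduction

A kernel method maps data into a space where the target concepts become large-margin halfspaces. Ashlagi, Livni, Moran and Waknine [ALMW] study the reach of this idea when the host may be any Banach space. Every learnable host has a learning rate $O(\gamma^{-p})$, and every $p\ge2$ occurs. They conclude that a function class with a superpolynomial rate has no learnable host.

This argument compares rates as $\gamma\to0$, so it needs one embedding that respects all scales. It gives no obstruction at a fixed margin. Indeed, at each fixed margin the counterexample of [ALMW] labels only finitely many points, and so embeds in Euclidean space. The standard examples in the taxonomy also collapse. The space $\ell_q$, for $1<q<2$, has exponent $q/(q-1)$, yet its halfspaces with any fixed margin embed with positive margin in Hilbert space (Proposition 2.2). This suggests the following question:

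> **If a classification problem has a margin in some learnable Banach space, can a different feature map always move it to a space with the Euclidean rate $1/\gamma^2$?**

We show that it cannot, and that every exponent $p>2$ is the exact optimum for some problem.

The lower bound starts from a simple example. A point is a tuple $a\in[n]^k$, and a concept is a tuple $b=(b_1,\dots,b_k)$ of vectors in $\{\pm1\}^n$. If the signs $b_1(a_1),\dots,b_k(a_k)$ agree, their common value is the label. Otherwise the point is unlabeled.

We can pass from negative to positive examples by changing these signs one at a time. In any linear representation, each step changes the average score by at most twice a Rademacher average of $n$ vectors in the unit ball. For $k\approx n^{1/p}$, a constant margin therefore forces these averages to be $\Omega(n^{-1/p})$, which corresponds to the exponent $p$.

**Unfolding the example.** As it stands the example is useless, because it shatters the $n$ diagonal points $(i,\dots,i)$. Our main task is to remove this obstruction, and every other one, while keeping the $k$ averaging steps. We unfold the example along two graphs of large girth. Each small piece of the unfolded class is linear in $\ell_q$, where $1/p+1/q=1$. We then glue these local representations into a new norm with the same learning rate as $\ell_q$.

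## 2 Background & Problem Setup

**Linear classifiers.** For a real Banach space $\mathcal B$, let $\mathcal B_1$ and $\mathcal B_1^*$ be the closed unit balls of $\mathcal B$ and its dual. Let $L_{\mathcal B}$ be $\mathcal B_1^*$, viewed as a function class on $\mathcal B_1$.

Points $x_1,\dots,x_m\in\mathcal B_1$ are *$\gamma$-shattered* if for every $\varepsilon\in\{\pm1\}^m$ some $f\in L_{\mathcal B}$ satisfies $\varepsilon_if(x_i)\ge\gamma$ for all $i$. The supremum of such $m$ is $\mathtt{fat}_\gamma(L_{\mathcal B})$. This agrees with the usual fat-shattering dimension and determines the sample complexity [ALMW, Section 2]. We call $\mathcal B$ *learnable* if it is finite for all $\gamma>0$. It is then $O(\gamma^{-p})$ for some $p$; see [MS] and [ALMW, Theorem 4.3].

**Margin embeddings.** Let $\mathcal H\subseteq\{-1,1,\star\}^{\mathcal X}$ be a partial concept class [AHHM], where $\star$ means unlabeled. Its VC dimension is the largest size of a set on which all $\pm1$ patterns occur. We say that $\mathcal H$ *embeds in $\mathcal B$ with margin $\eta$* if there are maps $\Phi:\mathcal X\to\mathcal B_1$ and $\Psi:\mathcal H\to\mathcal B_1^*$ such that
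$$h(x)\cdot\Psi(h)(\Phi(x))\ge\eta\qquad\text{whenever }h(x)\neq\star .$$
The maps are arbitrary. An embedding in the sense of [ALMW] gives a margin embedding at every scale, so our lower bound also applies to their notion.

**Rademacher type.** Let $\varepsilon_i$ be independent uniform signs. The space $\mathcal B$ has *type* $q\in[1,2]$ with constant $T$ if all finite sequences satisfy
$$\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^q\le T^q\sum_i\|x_i\|^q .$$
The space $\ell_q$ has type $q$ with constant $1$, and $\ell_q$-direct sums preserve this inequality. Define
$$\mathrm{Rad}_n(\mathcal B)=\sup_{x_1,\dots,x_n\in\mathcal B_1}\mathbb E\Big\|\frac1n\sum_i\varepsilon_ix_i\Big\| .$$
A $\gamma$-shattered set of size $m$ gives $\mathrm{Rad}_m(\mathcal B)\ge\gamma$. Hence type $q>1$ with constant $T$ implies, for $1/p+1/q=1$,
$$\mathrm{Rad}_n(\mathcal B)\le Tn^{-1/p}\qquad\text{and}\qquad \mathtt{fat}_\gamma(L_{\mathcal B})\le(T/\gamma)^p.\tag{1}$$
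For the converse direction we use a classical theorem.

**Theorem 2.1 (Maurey–Pisier [MP]).** *Let $\mathcal B$ be infinite-dimensional, and let $q_0$ be the supremum of its types. For all $m$ and $\delta>0$ there are $x_1,\dots,x_m\in\mathcal B$ such that*
$$(1-\delta)\|\lambda\|_{q_0}\le\Big\|\sum_i\lambda_ix_i\Big\|\le\|\lambda\|_{q_0}\qquad\text{for all }\lambda\in\mathbb R^m.$$

The next observation explains why new spaces are needed. It is a routine use of the Mazur map, and we claim no novelty for it. A proof is in Section 5.5.

**Proposition 2.2 (Collapse of the classical examples).** *For $1<q<2$ and $\gamma\in(0,1]$, the halfspaces with margin $\gamma$ on the unit ball of $\ell_q$ embed in Hilbert space with positive margin.*

## 3 Related Work

### 3.1 Margin and the Geometry of Banach Spaces

Gurvits [Gur] and Mendelson and Schechtman [MS] related the fat-shattering dimension of linear functionals to type. Ivanov, Jung and Naszódi [IJN] recently bounded the VC dimension of balls with margin in $L_p$ through feature maps into spaces of nontrivial type. The closest work to ours is [ALMW], whose obstruction is the learning rate of the embedded class. Our classes have VC dimension $1$, so their own sample complexity places no constraint on the exponent of the host.

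### 3.2 Limits of Linear Representations

Limits of Euclidean representations are studied in [BES, FSSS, CMW]. A separation from Hilbert space does not by itself separate exponents. For example, thresholds on $\mathbb N$ have no positive margin in Hilbert space [FSSS], but they have one in every nonreflexive space, and such a space can have type $2$ [Jam].

At the other extreme, the inequalities of Lafforgue [Laf] and of Mendel and Naor [MN] give obstructions in all spaces of nontrivial type. We need an obstruction that stops at a prescribed exponent, together with a space attaining that exponent. We know of no earlier example that embeds in a learnable space but in no space of type $2$.

### 3.3 Trees and Cube Complexes

Our lower bound is a hybrid argument. Our local representations use the fact that reorienting a tree causes a bounded change of coordinates. This idea comes from uniformly bounded representations of groups acting on trees and cube complexes. See Pytlik and Szwarc [PS], Guentner and Higson [GH], and the work of Pimsner, Valette and Januszkiewicz discussed in [GH]. The interpolation argument for Corollary 4.3 follows Pisier [Pis].

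## 4 Main Results

### 4.1 Every Exponent Is Necessary

**Theorem 4.1 (A strict hierarchy at a fixed margin).** *There is an absolute constant $C$ with the following property. For every $p>2$ there is a partial concept class $\mathcal H_p$ of VC dimension $1$, on a countable domain, such that:*

1. *$\mathcal H_p$ embeds with margin $1$ in a Banach space $\mathcal B_p$ satisfying*
$$\mathtt{fat}_\gamma(L_{\mathcal B_p})\le(C/\gamma)^p\qquad\text{for all }\gamma\in(0,1).$$
2. *If $\mathcal H_p$ embeds with any positive margin in a Banach space $\mathcal B$, then*
$$\mathtt{fat}_\gamma(L_{\mathcal B})\ge\gamma^{-p}-1\qquad\text{for all }\gamma\in(0,1).$$

*Moreover, the domain lies in a metric space in which each concept has a center, its positive points are at distance $1$ from the center, and its negative points are at distance $5$.*

The bound in part 2 does not depend on the margin of the embedding. Giving up margin therefore cannot improve the exponent.

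The last assertion says that $\mathcal H_p$ consists of restrictions of the ball classifiers that open [ALMW], in the regime $R>3r$. There the triangle inequality alone guarantees learnability. The theorem shows that a linear explanation of this learnability can require any prescribed exponent. The disjoint union of $\mathcal H_3,\mathcal H_4,\dots$ is a class of the same kind with no learnable host at all.

We construct the class in Section 5.1, prove the lower bound in Section 5.2, and build the space in Sections 5.3 and 5.4. The classes are partial, and we leave open whether total classes exhibit the same hierarchy.

### 4.2 Consequences for Universality

**Corollary 4.2 (No universal host).** *For every learnable Banach space $\mathcal B$ there is a learnable Banach space whose halfspaces with margin $1$ do not embed in $\mathcal B$ with any positive margin.*

The familiar spaces with large exponents, such as $L_q$ and the Schatten classes, arise by interpolation with a Hilbert space. Our spaces cannot arise in this way, even if the Hilbert space is replaced by any space of type $2$.

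**Corollary 4.3 (No interpolation representation).** *Let $(X_0,X_1)$ be a compatible couple of complex Banach spaces, where $X_1$ has type greater than $p/(p-1)$, and let $0<\theta<1$. Then $\mathcal B_p$ is not isomorphic to a subspace of a quotient of $[X_0,X_1]_\theta$, regarded as a real space.*

## 5 Proofs

### 5.1 Construction of the class

Fix integers $n,k\ge2$ and $N\ge4$. We choose $N$ in Section 5.4.

**Boxes.** Let $I=[n]^k$ and $J=(\{\pm1\}^n)^k$. For $a\in I$ and $b\in J$, put
$$\sigma(a,b)=(b_1(a_1),\dots,b_k(a_k)).$$
For $0\le i\le k$, let $z^i$ consist of $i$ plus signs followed by $k-i$ minus signs, and put $z^{k+i}=-z^i$. Then $z^0,z^1,\dots,z^{2k}=z^0$ is a cycle in the cube. A pair $(a,b)$ has *level* $i\in\mathbb Z_{2k}$ if $\sigma(a,b)=z^i$. We discard pairs without a level.

Let $j$ be the coordinate in which $z^{i-1}$ and $z^i$ differ. An *$i$-box* is obtained from a pair of level $i$ by letting $a_j$ and $b_j$ vary freely. It is a product set of size $n\times2^n$. The $i$-boxes partition the pairs of levels $i-1$ and $i$. Call an $i$-box *even* or *odd* according to the parity of $i$. Each pair lies in exactly one even box and one odd box.

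**A graph of large girth.** Let $G_I=\mathbb F_2^I$ and $G_J=\mathbb F_2^J$, written multiplicatively, with basis elements $[a]$ and $[b]$. Choose a finite group $\Gamma$ containing both, in which no nonempty alternating product of at most $N$ nonidentity elements of $G_I$ and $G_J$ equals $1$.

To obtain $\Gamma$, let $Y$ be the set of reduced words of length at most $N$ in the free product $G_I*G_J$. On the finite set $YG_I\cup YG_J$, let $G_I$ act by right multiplication on $YG_I$ and trivially elsewhere. Define the action of $G_J$ likewise. Each alternating product in question moves the empty word, so the group generated by these permutations works.

The *coset graph* is the bipartite graph whose vertices are the left cosets of $G_I$ and of $G_J$. Each $s\in\Gamma$ is an edge joining $sG_I$ to $sG_J$. A cycle gives an alternating product equal to $1$, so there is no cycle of length at most $N$. In particular, there are no parallel edges.

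**Cells and blocks.** A *cell* is a tuple $(a,b,s,t)$, where $(a,b)$ has a level and $s,t\in\Gamma$. It inherits the level of $(a,b)$. For each box $Q$ and $s,t\in\Gamma$, define a *block* by
$$\begin{aligned}
&\{(a,b,\,s[a],\,t[b]):(a,b)\in Q\}&&\text{if $Q$ is even},\\
&\{(a,b,\,s[b],\,t[a]):(a,b)\in Q\}&&\text{if $Q$ is odd}.
\end{aligned}$$
Each cell lies in exactly one even block and one odd block. A *row* of a block is obtained by fixing $a$, and a *column* by fixing $b$. Rows and columns inherit the parity of their block.

**Points and centers.** A *point* is a class of the equivalence relation on cells generated by lying in a common row. A *center* is defined in the same way using columns. Let $V$, $W$ and $\mathcal G$ be the sets of points, centers and blocks. Write $v(c)$ and $w(c)$ for the point and the center containing a cell $c$. Put $D=4^{|J|}$, which does not depend on $N$.

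**Lemma 5.1.** *Let $c=(a,b,s,t)$ and $c'=(a',b',s',t')$ be cells.*

1. *If they lie in one point, then $a=a'$, $s'\in sG_J$ and $t'\in tG_J$. In this case they share an even row iff $s=s'$, and an odd row iff $t=t'$.*
2. *If they lie in one center, then $b=b'$, $s'\in sG_I$ and $t'\in tG_I$. In this case they share an even column iff $t=t'$, and an odd column iff $s=s'$.*
3. *Within a point or a center, a cell is determined by $(s,t)$. Each point and each center has at most $D$ cells. A point and a center share at most one cell.*

*Proof.* Join $c$ to $c'$ by moves within rows. A move that replaces $d\in J$ by $d'$ multiplies one group coordinate on the right by $[d][d']$. This is the fourth coordinate for an even row and the third for an odd row. This proves the first assertion of part 1. Since $G_J$ is abelian of exponent two, it also gives
$$(s^{-1}s')(t^{-1}t')=[b][b'].\tag{2}$$

Suppose $s=s'$. Then $[b][b']=t^{-1}t'$ is a product of terms $[d][d']$ for which $(a,d)$ and $(a,d')$ share an even box. The sets $J_Q=\{d:(a,d)\in Q\}$, for even $Q$, are disjoint. Thus the support of $[b][b']\in\mathbb F_2^J$ meets each $J_Q$ in an even number of elements. It follows that $b$ and $b'$ lie in the same $J_Q$. Hence $c'=(a,b',s,t[b][b'])$ lies in the even row of $c$. The converse is immediate. The odd case and part 2 are symmetric.

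By (2) and its analogue for centers, $(s,t)$ determines the cell within a point or center. The size bound follows from $|G_I|^2\le|G_J|^2=D$. The last assertion follows from parts 1 and 2 and $G_I\cap G_J=\{1\}$. ∎

Write $v\sim g$ or $w\sim g$ when a point or center meets a block $g$. By part 3, distinct rows of $g$ lie in distinct points, and distinct columns lie in distinct centers. Thus, if $v\sim g$ and $w\sim g$, then $v\cap g$ is a row, $w\cap g$ is a column, and $v\cap w$ is a cell of $g$.

**The class.** For a cell $c=(a,b,s,t)$, let $\mu(c)$ be the average of the entries of $\sigma(a,b)$. Put $M(v,w)=\mu(c)$ if $v\cap w=\{c\}$, and $M(v,w)=0$ if $v\cap w=\emptyset$. For each block $g$ there is $\mu_g\in[-1,1]$ such that
$$|\mu(c)-\mu_g|=1/k\qquad\text{for all }c\in g.\tag{3}$$
Define $h_w(v)=M(v,w)$ if $|M(v,w)|=1$, and $h_w(v)=\star$ otherwise. Thus cells of level $k$ give positive labels, and cells of level $0$ give negative labels. Let $\mathcal H_{n,k}=\{h_w:w\in W\}$.

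**Lemma 5.2.** *The class $\mathcal H_{n,k}$ has VC dimension $1$. There is a metric on $V\sqcup W$, bounded by $5$, with $d(v,w)=1$ when $h_w(v)=1$ and $d(v,w)=5$ when $h_w(v)=-1$.*

*Proof.* Suppose $h_w(v)=1$ and $h_w(v')=-1$. We claim that $w$ is the only center meeting both $v$ and $v'$.

Let $(s,t)$ and $(s',t')$ be the group coordinates of $v\cap w$ and $v'\cap w$. Levels $0$ and $k$ are not adjacent, so these cells share no block. Lemma 5.1 gives $s\ne s'$ and $t\ne t'$. Hence the edges $s,s'$ form a path of length two between the distinct vertices $sG_J$ and $s'G_J$.

Any center $\bar w$ meeting $v$ and $v'$ gives a walk of length two between the same vertices. There are no cycles of length at most four, so $v\cap\bar w$ has third coordinate $s$. Likewise, it has fourth coordinate $t$. Thus $v\cap\bar w=v\cap w$, which proves the claim.

By the claim, no pair of points is shattered. Every row contains both levels of its block, so every point contains all levels and is shattered.

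Finally, join $v$ to $w$ when $h_w(v)=1$, and truncate the resulting graph distance at $5$. This graph is bipartite, and the claim excludes a path of length three from a center to one of its negative points. ∎

### 5.2 Proof of the lower bound

Given maps $\Phi:V\to\mathcal B_1$ and $\Psi:W\to\mathcal B_1^*$, let $F_i$ be the average of $\Psi(w(c))(\Phi(v(c)))$ over the cells $c$ of level $i$.

**Lemma 5.3.** *We have $F_k-F_0\le2k\,\mathrm{Rad}_n(\mathcal B)$. In particular, if $\mathcal H_{n,k}$ embeds in $\mathcal B$ with margin $\eta$, then $\eta\le k\,\mathrm{Rad}_n(\mathcal B)$.*

*Proof.* Fix $1\le i\le k$. The blocks over the $i$-boxes partition the cells of levels $i-1$ and $i$. In such a block, index the points as $v_r$, for $r=a_i\in[n]$, and the centers as $w_\varepsilon$, for $\varepsilon=b_i\in\{\pm1\}^n$. The cell $v_r\cap w_\varepsilon$ has level $i$ if $\varepsilon_r=1$, and level $i-1$ otherwise. Each level occupies half of the block. Therefore $F_i-F_{i-1}$ is the average over these blocks of
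$$2\,\mathbb E_\varepsilon\,\Psi(w_\varepsilon)\Big(\frac1n\sum_r\varepsilon_r\Phi(v_r)\Big)\le2\,\mathrm{Rad}_n(\mathcal B).$$
Summing over $i$ proves the first assertion. An embedding with margin $\eta$ has $F_k\ge\eta$ and $F_0\le-\eta$, which gives the second. ∎

### 5.3 Local representations in $\ell_q$

From now on, fix $p>2$, let $q=p/(p-1)$, and assume $k\ge n^{1/p}$. We seek a norm on $\mathbb R^V$ that controls both the coordinate vectors $e_v$ and the functionals
$$f_w(x)=\sum_vM(v,w)x(v).$$
We repeatedly use the *Schur test*: a matrix whose absolute row and column sums are at most $d$ has norm at most $d$ on $\ell_q$.

**Orientations.** For $P\subseteq V$, let $E(P)\subseteq\Gamma$ consist of the third and fourth coordinates of all cells of points in $P$. Call $\omega:\Gamma\to\{0,1\}$ *good for $P$* if:

- each left coset of $G_J$ contains at most one $s\in E(P)$ with $\omega(s)=1$;
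- each left coset of $G_I$ contains at most one $s\in E(P)$ with $\omega(s)=0$.

A function that is good for $P$ is good for its subsets. Moreover,
$$|P|\le N/(2D)\quad\Longrightarrow\quad\text{some $\omega$ is good for $P$}.\tag{4}$$
Indeed, $E(P)$ then consists of at most $N$ edges of the coset graph, so it is a forest. Orient each tree toward a root, and set $\omega(s)=1$ exactly when $s$ is directed away from $sG_J$.

For a cell $c=(a,b,s,t)$, write $\omega_0(c)=\omega(s)$ and $\omega_1(c)=\omega(t)$. In a block $g$ of parity $e\in\{0,1\}$, the function $\omega_e$ is constant on rows and $\omega_{1-e}$ is constant on columns. Denote their values on $v\cap g$ and $w\cap g$ by $\omega(v,g)$ and $\omega(g,w)$, respectively.

Call a block *active* if it meets a point of $P$. If $\omega$ is good for $P$, then:

- **(O1)** Each $v\in P$ meets at most one block of each parity with $\omega(v,g)=1$. It contains at most one cell with $\omega_0\omega_1=1$.
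- **(O2)** Each block meets at most one $v\in P$ with $\omega(v,g)=0$.
- **(O3)** Each active block meets at most one center with $\omega(g,w)=1$.
- **(O4)** Each center meets at most one active block of each parity with $\omega(g,w)=0$.

In each case, for a fixed parity, $\omega$ is evaluated at distinct elements of one coset. This is a coset of $G_J$ in (O1) and (O3), and of $G_I$ in (O2) and (O4). For (O1) and (O4) this follows from Lemma 5.1, and for (O2) and (O3) from the definition of a block. All these elements lie in $E(P)$, because every column of an active block meets a point of $P$. The second assertion of (O1) holds because $(s,t)$ determines a cell within a point.

**The local maps.** Define a linear map into $\ell_q(V\sqcup\mathcal G\sqcup W)$ by $U^\omega x=(x,\alpha^\omega x,\beta^\omega x)$, where
$$\alpha^\omega x(g)=\sum_{v\sim g}\omega(v,g)x(v),\qquad
\beta^\omega x(w)=\sum_{c\in w}\omega_0(c)\omega_1(c)\mu(c)\,x(v(c)).$$
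Call two points *adjacent* if they meet a common center. Every point has at most $D^2$ adjacent points, including itself.

**Lemma 5.4.** *Let $\omega$ and $\omega'$ be good for $P$, let $x$ be supported in $P$, and put $u=\|U^\omega x\|_q$. Then:*

1. *$\|U^\omega e_v\|_q\le4$ for every $v\in P$.*
2. *$|f_w(x)|\le8u$ for every $w\in W$.*
3. *$\|U^{\omega'}x\|_q\le25u$.*
4. *If $\chi:V\to[0,1]$ changes by at most $1/D$ between adjacent points, then $\|U^\omega(\chi x)\|_q\le2u$.*

*Proof.* **Part 1.** By (O1), $U^\omega e_v$ has at most four nonzero entries, all in $[-1,1]$.

For the next two parts, define
$$S^\omega(g)=|\alpha^\omega x(g)|+\frac1k\sum_{v\sim g}\omega(v,g)|x(v)|.$$
This vanishes on inactive blocks. By (3), every $w\sim g$ satisfies
$$\Big|\sum_{v\sim g}\omega(v,g)M(v,w)x(v)\Big|\le S^\omega(g).\tag{5}$$
A block meets $n$ points, and $n^{1/p}\le k$. By Hölder's inequality, the second term of $S^\omega(g)$ is therefore at most $\big(\sum_{v\sim g}\omega(v,g)|x(v)|^q\big)^{1/q}$. Summing $q$-th powers over $g$ and using (O1), we obtain
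$$\|S^\omega\|_q\le\|\alpha^\omega x\|_q+2\|x\|_q\le3u.\tag{6}$$

**Part 2.** Split $f_w(x)=\sum_{c\in w}\mu(c)x(v(c))$ using
$$1=\omega_0\omega_1+(1-\omega_0)\omega_1+(1-\omega_1).$$
Group the second part by odd blocks and the third by even blocks:
$$\begin{aligned}
f_w(x)=\beta^\omega x(w)
&+\sum_{g\sim w,\ g\text{ odd}}(1-\omega(g,w))\sum_{v\sim g}\omega(v,g)M(v,w)x(v)\\
&+\sum_{g\sim w,\ g\text{ even}}(1-\omega(g,w))\sum_{v\sim g}M(v,w)x(v).
\end{aligned}$$
By (O4), at most one block contributes to each outer sum. By (5) and (6), the odd block contributes at most $3u$ in absolute value. Using also (O2), the even block contributes at most $3u+\|x\|_\infty\le4u$. Together with $|\beta^\omega x(w)|\le u$, this gives $8u$.

**Part 3.** Restrict the matrix $\alpha^\omega-\alpha^{\omega'}$ to the coordinates in $P$. An entry is nonzero only if one of $\omega(v,g),\omega'(v,g)$ is $1$ and the other is $0$. By (O1) and (O2), there are at most four such entries for each $v$ and two for each $g$. Thus
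$$\|\alpha^\omega x-\alpha^{\omega'}x\|_q\le4u.$$
The first inequality in (6), applied to $\omega'$, now gives $\|S^{\omega'}\|_q\le7u$.

Next, use the identity
$$\omega_0\omega_1-\omega_0'\omega_1'=(\omega_0-\omega_0')\omega_1+(\omega_1-\omega_1')\omega_0',$$
and put $\Delta(g,w)=|\omega(g,w)-\omega'(g,w)|$. Grouping by blocks as before and applying (5) gives
$$|\beta^\omega x(w)-\beta^{\omega'}x(w)|\le
\sum_{g\sim w,\ g\text{ odd}}\Delta(g,w)S^\omega(g)
+\sum_{g\sim w,\ g\text{ even}}\Delta(g,w)S^{\omega'}(g).$$
On the active blocks of either parity, $\Delta$ has at most two nonzero entries for each $g$ and for each $w$, by (O3) and (O4). Hence
$$\|\beta^\omega x-\beta^{\omega'}x\|_q\le2\cdot3u+2\cdot7u=20u.$$
Altogether, $\|U^{\omega'}x\|_q\le u+4u+20u=25u$.

**Part 4.** Each output coordinate $\rho$ of $U^\omega$ depends on at most $D$ points, and these all meet a common center. Choose one of them, $v_\rho$, choosing arbitrarily if there are none. Then
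$$U^\omega(\chi x)(\rho)=\chi(v_\rho)\,U^\omega x(\rho)+\sum_{v\in P}U^\omega_{\rho,v}\big(\chi(v)-\chi(v_\rho)\big)x(v).$$
The first term defines a vector of norm at most $u$. The matrix in the second term has entries bounded by $1/D$. It has at most $D$ nonzero entries for each $\rho$, and at most $4\le D$ for each $v$. By the Schur test, it contributes at most $\|x\|_q\le u$. ∎

### 5.4 Gluing the local representations

Since $q<2$, we can choose an integer $K$ with $K^{2/q-1}\ge D$. Set
$$N=2D\cdot KD^{2D}.$$
This choice is legitimate because $D$ depends only on $n$ and $k$.

**Lemma 5.5.** *There is a norm on $\mathbb R^V$, of type $q$ with constant $1664$, in which every $e_v$ has norm at most $1$ and every $f_w$ has dual norm at most $1$.*

*Proof.* Call $y\in\mathbb R^V$ a *local atom* if $\|U^\omega y\|_q\le1$ for some $\omega$ that is good for the support of $y$. Call it a *Euclidean atom* if $\sqrt D\|y\|_2\le1$. The atoms form a compact symmetric set containing a neighborhood of $0$. Let $\|\cdot\|_\circ$ be the norm whose unit ball is their convex hull.

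By (4) and Lemma 5.4(1), $\|e_v\|_\circ\le4$. By Lemma 5.4(2), $|f_w|\le8$ on local atoms. Since $f_w$ has at most $D$ nonzero coefficients, all in $[-1,1]$, we have $|f_w|\le1$ on Euclidean atoms. Thus $|f_w(x)|\le8\|x\|_\circ$ for all $x$.

We claim that $\|\cdot\|_\circ$ has type $q$ with constant $52$. It suffices to prove
$$\Big(\mathbb E\Big\|\sum_i\varepsilon_i\lambda_iy_i\Big\|_\circ^q\Big)^{1/q}\le52\tag{7}$$
whenever $\|y_i\|_\circ\le1$, $\lambda_i\ge0$ and $\sum_i\lambda_i^q\le1$. The left side is convex in each $y_i$, so we may assume that every $y_i$ is an atom. We split the sum into three parts.

*Euclidean atoms.* We have $\|\cdot\|_\circ\le\sqrt D\|\cdot\|_2$ and $q\le2$. These terms therefore contribute at most $(\sum_i\lambda_i^2)^{1/2}\le1$.

From now on, $i$ ranges over the local atoms. Let $\omega^{(i)}$ witness that $y_i$ is a local atom, and put
$$x_i=\lambda_iy_i,\qquad \phi(v)=\Big(\sum_ix_i(v)^2\Big)^{1/2}.$$
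Then $\|\phi\|_q^q\le\sum_i\|x_i\|_q^q\le1$. Hence $P_0=\{v:\phi(v)>K^{-1/q}\}$ has at most $K$ elements, and
$$\sum_{v\notin P_0}\phi(v)^2\le K^{-(2-q)/q}\le1/D.\tag{8}$$
Using distance in the adjacency graph, define
$$\chi(v)=\max\{0,\,1-\mathrm{dist}(v,P_0)/D\},$$
with $\chi=0$ if $P_0$ is empty. Its support $P$ has at most $KD^{2D}$ points. By (4), some $\omega$ is good for $P$. Neither $\chi$ nor $\omega$ depends on the signs $\varepsilon_i$.

*The terms $(1-\chi)x_i$.* These vanish on $P_0$. By (8), they contribute at most
$$\sqrt D\Big(\sum_i\|(1-\chi)x_i\|_2^2\Big)^{1/2}\le1.$$

*The terms $\chi x_i$.* Both $\omega$ and $\omega^{(i)}$ are good for the support of $\chi x_i$. Parts 3 and 4 of Lemma 5.4 give
$$\|U^\omega(\chi x_i)\|_q\le25\,\|U^{\omega^{(i)}}(\chi x_i)\|_q\le50\lambda_i.$$
Every $x$ supported in $P$ satisfies $\|x\|_\circ\le\|U^\omega x\|_q$. The type inequality in $\ell_q$ now yields
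$$\mathbb E\Big\|\sum_i\varepsilon_i\chi x_i\Big\|_\circ^q\le\sum_i\|U^\omega(\chi x_i)\|_q^q\le50^q.$$
Adding the three contributions proves (7).

Finally, set
$$\|x\|=\max\Big\{\tfrac14\|x\|_\circ,\ \max_w|f_w(x)|\Big\}.$$
Each $f_w$ has dual norm at most $1$, and $\|e_v\|\le1$ because $|M(v,w)|\le1$. Since $\frac14\|x\|_\circ\le\|x\|\le8\|x\|_\circ$, the type constant is at most $32\cdot52=1664$. ∎

### 5.5 Proofs of the hierarchy and collapse results

*Proof of Theorem 4.1.* For $n\ge2$, let $k_n=\lceil n^{1/p}\rceil$, so that $2\le k_n\le2n^{1/p}$. Construct $\mathcal H_{n,k_n}$ with $N$ as in Section 5.4. Let $\mathcal H_p$ be the union of these classes on disjoint domains, extending each concept by $\star$. Lemma 5.2 gives VC dimension $1$. It also gives the required metric, if we place different pieces at distance $5$.

For part 1, let $\mathcal B_p$ be the $\ell_q$-direct sum of the spaces from Lemma 5.5. It has type $q$ with constant $1664$, so (1) gives the upper bound. Within each summand, send $v$ to $e_v$ and $h_w$ to $f_w$, choosing one center for each concept. Since $f_w(e_v)=M(v,w)$, this embedding has margin $1$.

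For part 2, suppose that $\mathcal H_p$ embeds in $\mathcal B$ with margin $\eta>0$. Lemma 5.3 gives
$$\mathrm{Rad}_n(\mathcal B)\ge\tfrac12\eta\,n^{-1/p}\qquad\text{for all }n\ge2.$$
By (1), $\mathcal B$ has no type greater than $q$. In particular, it is infinite-dimensional, and Theorem 2.1 applies with $q_0\le q$.

Let $m$ be the largest integer below $\gamma^{-p}$. Taking $\delta$ small enough, we obtain $x_1,\dots,x_m\in\mathcal B_1$ with
$$\Big\|\sum_i\lambda_ix_i\Big\|\ge(1-\delta)\|\lambda\|_q\ge(1-\delta)m^{-1/p}\|\lambda\|_1\ge\gamma\|\lambda\|_1.$$
For each sign vector $\varepsilon$, the assignment $x_i\mapsto\gamma\varepsilon_i$ therefore defines a functional of norm at most $1$ on their span. It extends to $\mathcal B$ by the Hahn–Banach theorem. Hence $\mathtt{fat}_\gamma(L_{\mathcal B})\ge m\ge\gamma^{-p}-1$. ∎

*Proof of Corollary 4.2.* Choose $p>2$ with $\mathtt{fat}_\gamma(L_{\mathcal B})=o(\gamma^{-p})$. An embedding of the margin-$1$ halfspaces of $\mathcal B_p$ into $\mathcal B$ would compose with Theorem 4.1(1) to give an embedding of $\mathcal H_p$ into $\mathcal B$. This contradicts Theorem 4.1(2). ∎

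*Proof of Corollary 4.3.* In the construction of $\mathcal H_{n,k_n}$, all levels have the same number of cells, say $\nu$. Let $\Lambda_n$ be the matrix $(h_w(v)/\nu)_{w,v}$, reading $\star$ as $0$. Write $\|\Lambda_n\|_X$ for its norm from $\ell_\infty(V;X)$ to $\ell_1(W;X)$. By duality, this is the supremum of $F_k-F_0$ over all maps $\Phi,\Psi$. Lemma 5.3 and Theorem 4.1(1) thus give
$$\|\Lambda_n\|_X\le2\min\{1,\ k_n\mathrm{Rad}_n(X)\},\qquad \|\Lambda_n\|_{\mathcal B_p}=2.$$
Complex interpolation commutes with finite $\ell_\infty$- and $\ell_1$-sums, and bounds an operator norm by the weighted geometric mean of its endpoint norms [BL, Chapters 4–5]. Hence
$$\|\Lambda_n\|_{[X_0,X_1]_\theta}\le2\big(k_n\mathrm{Rad}_n(X_1)\big)^\theta\longrightarrow0.$$
These norms do not increase on passing to subspaces or quotients, and an isomorphism changes them by a bounded factor. This excludes $\mathcal B_p$. ∎

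*Proof of Proposition 2.2.* Let $p=q/(q-1)$ and $\theta=2/q-1\in(0,1)$. For $x$ and $y$ in the unit balls of $\ell_q$ and $\ell_p$, put
$$u_j=\mathrm{sign}(x_j)|x_j|^{q/2},\qquad v_j=\mathrm{sign}(y_j)|y_j|^{p/2}.$$
Then $\|u\|_2,\|v\|_2\le1$. Terms with $u_jv_j=0$ are read as zero below. With $\tau_j=\ln|u_j/v_j|$, we have
$$x_jy_j=u_jv_je^{\theta\tau_j},\qquad |x_jy_j|\le(u_j^2+v_j^2)e^{-(1-\theta)|\tau_j|}.$$
Choose $A$ with $2e^{-(1-\theta)A}\le\gamma/2$. Let $\psi$ be smooth and compactly supported, with $0\le\psi(\tau)\le e^{\theta\tau}$ everywhere and $\psi(\tau)=e^{\theta\tau}$ on $[-A,A]$. Then $\sum_ju_jv_j\psi(\tau_j)$ is within $\gamma/2$ of $\sum_jx_jy_j$.

Write $\psi(\tau)=\int\widehat\psi(\xi)e^{\mathrm i\xi\tau}d\xi$, where $\widehat\psi$ is integrable. Then
$$\sum_ju_jv_j\psi(\tau_j)=\int\widehat\psi(\xi)\sum_j\big(u_j|u_j|^{\mathrm i\xi}\big)\big(v_j|v_j|^{-\mathrm i\xi}\big)\,d\xi.$$
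The right side is an inner product in $L_2(|\widehat\psi|\,d\xi;\ell_2)$ between a vector depending only on $x$ and one depending only on $y$. Both have norm at most $\|\widehat\psi\|_1^{1/2}$. Normalizing and taking real parts gives margin $\gamma/(2\|\widehat\psi\|_1)$. ∎
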